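\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\w}[1]{\widehat{#1}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{\bf On the promotion time cure model\\ with singular links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonparametric maximum likelihood estimator in the extended promotion time cure model, where a parametric link multiplies a bounded cumulative hazard. Asymptotic normality is known when the parameter is identified, the information matrix is invertible and follow-up extends beyond a cure threshold. We remove these three conditions. For every analytic or quasianalytic link, and at every parameter value, the estimated survival function has a root-$n$ limit law on the half-line if and only if one variance integral is finite. The limit is explicit, and it is Gaussian exactly when a tangent cone is a linear space. Quasianalyticity is the exact smoothness threshold for the root-$n$ rate among Denjoy--Carleman classes. For Gevrey links and for finitely differentiable links, the worst-case rates are $\sqrt{\log\log n/n}$ and $\sqrt{\log n/n}$, and no other estimator improves on them.
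\end{abstract}

\section{Introduction}

Many clinical studies include patients who will never relapse. The proportional hazards model of \cite{cox} accommodates such \textit{cured subjects} when its cumulative hazard is bounded, which leads to the \textit{promotion time cure model} of \cite{yt}. \cite{pve}, hereafter PVE, allow for a general positive \textit{link} $g$ and consider
\begin{align*}
\mathcal P_3=\big\{(t,x)\mapsto S(t|x)=\exp(-g(\gamma,x)\theta F(t))\ :\ \gamma\in B,\ \theta>0,\ F\text{ a distribution function}\big\},
\end{align*}
with $B\subset\R^q$. Put $\Lambda=\theta F$ and let $(\w\gamma,\w\Lambda)$ be the \textit{nonparametric maximum likelihood estimator} (NPMLE). The main theorem of PVE, their Propositions 3 and 4, says that $n^{1/2}(\w\gamma-\gamma_0,\w\Lambda-\Lambda_0)$ is asymptotically linear and Gaussian on the whole half-line. It continues the work of \cite{ag} and \cite{ps} on bounded intervals. The published version \citep{bepv} also treats misspecification and Lasso estimation.

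The hypotheses (H1)--(H6) of PVE contain, besides moment bounds, two kinds of restrictions. The first concerns follow-up: all events must occur before a threshold $\tau$ with $P(C>\tau|X)>0$, where $C$ is the censoring time. The second concerns the link: $\gamma_0$ must be identified and interior to $B$, and the information matrix must be invertible. Natural links violate this. The information of $\exp((\gamma^Tx)^3)$, which PVE use in their simulations, vanishes when the covariates have no effect. A link describing two populations of tumour cells is not identified when there is only one population. Yet the survival function and the cure probability remain meaningful in these cases. Does the NPMLE still estimate them at the rate $n^{-1/2}$, and with which limit?

We answer this question as follows.
\begin{enumerate}[(i)]
\item We obtain the limit law of $n^{1/2}(\w S-S_0)$ for all quasianalytic links, in particular all analytic ones, with no identifiability, rank or interior point condition. The limit is Gaussian if and only if the tangent cone of the model is linear. Subsampling gives valid confidence intervals for the cure probability in either case.
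\item We replace the cure threshold by the finiteness of an integral, and show that this condition is necessary and sufficient. Items (i) and (ii) form our main result, Proposition \ref{p:main}. It contains the theorem of PVE, under weaker moment conditions. For the Cox link, two moments of $X$ suffice.
\item We determine how smooth the link has to be. The root-$n$ rate holds for all the links of a Denjoy--Carleman class if and only if the class is quasianalytic. For Gevrey, $C^\infty$ and $C^k$ links we find the exact worst-case rates, with lower bounds that apply to all estimators.
\end{enumerate}

For parametric likelihoods, limits described by cones go back to \cite{chernoff}. They were extended to singular models by \cite{dg}, \cite{ls} and \cite{drton}; see \cite{le} for recent limit laws of estimators in mixtures. The idea of dividing a log-likelihood ratio by a monomial after resolution of singularities is due, for analytic models, to \cite{watanabe}. We combine it with the resolution theorem of \cite{bm}. That many orthogonal directions inflate a likelihood ratio was shown by \cite{hartigan} and \cite{fukumizu}, and our counterexamples use this mechanism. Gevrey counterexamples for a different minimax problem appear in \cite{rn}. In semiparametric survival models, the closest work that we know is \cite{skf}, which concerns tests when a parameter is not identified under the null. Without covariates, integral conditions such as ours are classical for the Kaplan--Meier estimator \citep{gill,ying}.

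Section \ref{s2} introduces the estimator and the classes of links. Section \ref{s3} gives the limit laws and Section \ref{s4} the rates. All proofs are in the Appendix.

\section{The data, the estimator, the link}\label{s2}

\subsection{Framework}

The covariate $X$ has law $P_X$ and support $\mathcal S\subset\R^d$. The lifetime $T\in(0,+\infty]$ is censored by $C\in[0,+\infty)$. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=1_{\{T\le C\}}$. The set $B$ is compact, and $g:B\times\mathcal S\to(0,+\infty)$ is continuous in $\gamma$ and measurable in $x$. The true conditional survival function is
\begin{align*}
S_0(t|x)=\exp(-g_0(x)\Lambda_0(t)),\qquad g_0=g(\gamma_0,\cdot),\quad\gamma_0\in B,
\end{align*}
where $\Lambda_0$ is continuous, $\Lambda_0(0)=0$ and $\theta_0=\Lambda_0(+\infty)\in(0,+\infty)$. The pair $(\gamma_0,\Lambda_0)$ need not be unique, and we fix one. The cure probability is $p_0(x)=S_0(+\infty|x)$. We assume the following.
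\begin{enumerate}
\item[(A1)] Given $X$, $T$ is independent of $C$, and $P(\delta=1|X)>0$ a.s.
\item[(A2)] A measurable weight $L:\mathcal S\to[1,+\infty)$ is given such that $E[L^2(X)\min(1,\bar g(X))]<+\infty$, where $\bar g=\sup_{\gamma\in B}g(\gamma,\cdot)$.
\end{enumerate}
The weight will bound the derivatives of $\log g$. If it is constant, (A2) is automatic. Since $P(\delta=1|X)\le\min(1,\theta_0g_0(X))$, (A2) implies $E[\delta L^2(X)]<+\infty$.

Let $N(u)=\delta1_{\{Y\le u\}}$ and $R(u)=1_{\{Y\ge u\}}$. Then $M=N-\int_0^\cdot g_0(X)R\,d\Lambda_0$ is a martingale. We use the standard tools for such martingales, including Lenglart's inequality and Rebolledo's theorem, as in \citet[Chapter II]{abgk}. Define
\begin{align*}
Q_0(u)=E[g_0(X)R(u)],\qquad P_ua=\frac{E[a(X)g_0(X)R(u)]}{Q_0(u)},\qquad V(y)=\int_0^y\frac{d\Lambda_0}{Q_0},
\end{align*}
with $0/0=0$ and $1/0=+\infty$. As $z\mapsto ze^{-z\Lambda_0(u)}$ is bounded, $Q_0(u)$ is finite whenever $\Lambda_0(u)>0$. The information form is
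\begin{align*}
I(a,b)=\int\{P_u(ab)-P_ua\,P_ub\}Q_0(u)\,d\Lambda_0(u),\qquad I(a)=I(a,a)\le E[\delta a^2(X)].
\end{align*}
Under (A1), $I(a)=0$ only if $a(X)$ is a.s.\ constant. Indeed, for $\Lambda_0$-almost every $u$, $a(X)$ is then a.s.\ constant on the event $\{P(C\ge u|X)>0\}$, and these events increase to an event of probability one as $\Lambda_0(u)\downarrow0$.

\subsection{Nonparametric maximum likelihood}

As derived by PVE, the NPMLE is
\begin{align*}
\w\gamma\in\underset{\gamma\in B}{\text{argmax}}\prod_{i=1}^n\Big\{\frac{g(\gamma,X_i)}{\sum_jg(\gamma,X_j)R_j(Y_i)}\Big\}^{\delta_i},\qquad
\w\Lambda(y)=\sum_{i=1}^n\frac{\delta_i1_{\{Y_i\le y\}}}{\sum_jg(\w\gamma,X_j)R_j(Y_i)}.
\end{align*}
Any measurable maximizer may be used. Put $\w S(y|x)=\exp(-g(\w\gamma,x)\w\Lambda(y))$ and $\w p(x)=\w S(+\infty|x)$.

Since $\gamma$ may not be identified, we work with the function that it represents. Fix $x_0\in\mathcal S$ and set
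\begin{align*}
\mu_\gamma=\frac{g(\gamma,x_0)}{g_0(x_0)},\qquad f_\gamma=\log\frac{g(\gamma,\cdot)}{\mu_\gamma g_0},\qquad\w f=f_{\w\gamma}.
\end{align*}
Write $\bar N=\sum_iN_i$, $\bar M=\sum_iM_i$, $Z_n(u)=\sum_ig_0(X_i)R_i(u)$ and $\w P_ua=\sum_ia(X_i)g_0(X_i)R_i(u)/Z_n(u)$. For a function $f$ on $\mathcal S$, let $\ell_n(f)=U_n(f)-D_n(f)$, where
\begin{align*}
U_n(f)=\sum_{i=1}^n\int\{f(X_i)-\w P_uf\}\,dN_i(u),\qquad D_n(f)=\int\{\log\w P_ue^f-\w P_uf\}\,d\bar N(u)\ge0.
\end{align*}
In $U_n$, one may replace $dN_i$ by $dM_i$. The map $\ell_n$ is concave, vanishes at $0$ and is unchanged by adding a constant to $f$. The estimator $\w\gamma$ maximizes $\ell_n(f_\gamma)$, so $\ell_n(\w f)\ge0$. Finally, let
\begin{align*}
\Lambda_{n,f}(y)=\int_0^y\frac{d\bar N(u)}{Z_n(u)\w P_ue^f},\qquad\Lambda_n=\Lambda_{n,0}.
\end{align*}
Then
\begin{align}\label{e:S}
\Lambda_{n,\w f}=\mu_{\w\gamma}\w\Lambda,\qquad\w S(y|x)=\exp\{-g_0(x)e^{\w f(x)}\Lambda_{n,\w f}(y)\}.
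\end{align}

\subsection{Classes of links}

We call the link \textit{regular} if the following conditions hold. The set $B$ is convex and $\gamma_0$ is interior to it. The gradient $d_\gamma=\nabla_\gamma\log g(\gamma,\cdot)$ satisfies $|d_\gamma|\le L$ and $|d_\gamma-d_{\gamma'}|\le L|\gamma-\gamma'|$. For $\gamma\ne\gamma_0$, $f_\gamma(X)$ is not a.s.\ constant. With $d_0=d_{\gamma_0}$, the matrix $I_0=(I(d_{0,j},d_{0,k}))_{j,k}$ is invertible.

The second class is defined by smoothness alone. Let $A=(A_k)_{k\ge0}$ be a sequence with $A_0=1$ such that $A_k/k!$ is nondecreasing and log-convex. The link belongs to the \textit{Denjoy--Carleman class} $C\{A\}$ if $\log g$ extends to $O\times\mathcal S$, for an open set $O\supset B$, with $\gamma$-derivatives of all orders that are continuous in $(\gamma,x)$ and satisfy, for some $\rho>0$,
\begin{align*}
|\partial_\gamma^\alpha\log g(\gamma,x)|\le\rho^{|\alpha|+1}A_{|\alpha|}L(x),\qquad|\alpha|\ge0.
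\end{align*}
The class, and its links, are \textit{quasianalytic} if
\begin{align}\label{e:qa}
\sum_{k\ge1}A_{k-1}/A_k=+\infty.
\end{align}
This includes the analytic class $A_k=k!$. It excludes the Gevrey classes $A_k=(k!)^s$, $s>1$. If $\mathcal S$ is compact and $\log g$ is real analytic near $B\times\mathcal S$, Cauchy's estimates show that the link is analytic with $L=1$.

\section{Asymptotics}\label{s3}

We first isolate a geometric property shared by regular and quasianalytic links. From it we derive the limit of $\w f$, and then that of $\w S$.

\subsection{The tangent cone}

Let $\mathcal L$ be the Banach space of measurable functions $a$ on $\mathcal S$ such that $a(x_0)=0$ and $\|a\|_L=\sup_{\mathcal S}|a|/L<+\infty$. The \textit{tangent cone} $\mathcal T$ is the set of limits in $\mathcal L$ of sequences $f_{\gamma_k}/t_k$, with $\gamma_k\in B$ and $t_k\downarrow0$. It is a closed cone containing $0$. The $\gamma_k$ need not approach $\gamma_0$.
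\begin{enumerate}
\item[(A3)] (a) There is a compact set $\mathcal A\subset\mathcal L$, with $\epsilon$-covering numbers at most polynomial in $1/\epsilon$ and with no a.s.\ constant element, such that every nonzero $f_\gamma$ is a positive multiple of an element of $\mathcal A$.

(b) For every $h\in\mathcal T$, $\inf_{\gamma\in B}\|f_\gamma/t-h\|_L\to0$ as $t\downarrow0$. Moreover, $I(h-h')>0$ for distinct $h,h'\in\mathcal T$.
\end{enumerate}

\begin{proposition}\label{p:geo}
Under (A1) and (A2), condition (A3) holds if the link is regular. It also holds, at every $\gamma_0\in B$, if the link is quasianalytic and $B$ is semialgebraic.
\end{proposition}

Semialgebraic sets are those described by the signs of finitely many polynomials. They include boxes, balls, spheres and their finite unions.

\subsection{Weak convergence of $\w f$}

Let $\G$ be a centered Gaussian process with covariance $I$. The next result places no condition on follow-up beyond (A1).

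\begin{proposition}\label{p:f}
Under (A1)--(A3), $\G$ has a continuous version on $\mathcal T$, and $h\mapsto\G(h)-I(h)/2$ has a.s.\ a unique maximizer $\xi$ on $\mathcal T$. The law of $\xi$ has support $\mathcal T$, and
\begin{align*}
\big(n^{1/2}\w f,\ 2\ell_n(\w f)\big)\overset{d}{\longrightarrow}\big(\xi,\ I(\xi)\big)\qquad\text{in }\mathcal L\times\R.
\end{align*}
\end{proposition}

\subsection{Weak convergence of $\w S$}

For $y$ such that $V(y)<+\infty$, define
\begin{align*}
W_n(y)=n^{-1/2}\int_0^y\frac{d\bar M}{Q_0},\qquad\mathbb Z(y,x)=W(y)+\int_0^y\{\xi(x)-P_u\xi\}\,d\Lambda_0(u),
\end{align*}
where $W$ is a continuous centered Gaussian process with covariance $V(\min(y,y'))$, independent of $\xi$. Here is our main result.

\begin{proposition}\label{p:main}
Assume (A1)--(A3), and let $y_*\in(0,+\infty]$ satisfy $\Lambda_0(y_*)>0$.
\begin{enumerate}[(i)]
\item Suppose that $V(y_*)<+\infty$, and let $L$ and $g_0$ be bounded on $\mathcal S'\subset\mathcal S$. Then, uniformly on $[0,y_*]\times\mathcal S'$,
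\begin{align*}
n^{1/2}(\w S-S_0)(y|x)=-S_0(y|x)g_0(x)\Big\{W_n(y)+n^{1/2}\!\int_0^y\!\{\w f(x)-P_u\w f\}\,d\Lambda_0(u)\Big\}+o_{\PP}(1).
\end{align*}
This process converges weakly in $\ell^\infty([0,y_*]\times\mathcal S')$ to $-S_0(y|x)g_0(x)\mathbb Z(y,x)$.
\item If $V(y_*)=+\infty$, then $n^{1/2}\sup_{y\le y_*}|\w S(y|x)-S_0(y|x)|\to+\infty$ in probability, for every $x\in\mathcal S$.
\item In case (i), $\mathbb Z$ is a Gaussian process on $[0,y_*]\times\mathcal S$ if and only if $\mathcal T$ is a linear space.
\end{enumerate}
\end{proposition}

The exact follow-up condition on the half-line is therefore $V(+\infty)<+\infty$. For instance, let $\log g_0$ be bounded, let $\Lambda_0(t)=\theta_0(1-e^{-t})$, and let $C$ be exponential with rate $\lambda$. There is no cure threshold, and the condition reads $\lambda<1$.

In the next three examples, $\mathcal S$ is compact with nonempty interior and the parameters range over boxes.

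\begin{example}[cubic link]
Let $g(\gamma,x)=\exp((\gamma^Tx)^3)$, with $\gamma_0=0$ interior to $B$. Then $I_0=0$, and $\mathcal T=\{(h^Tx)^3-(h^Tx_0)^3:h\in\R^d\}$ by homogeneity. The limit is Gaussian if $d=1$. It is not Gaussian if $d\ge2$, because $x_1^3+x_2^3$ is not the cube of a linear form.
\end{example}

\begin{example}[two cell populations]
Let $g(\gamma,x)=we^{\beta_1^Tx}+(1-w)e^{\beta_2^Tx}$, with $w\in[0,1]$ and $\beta_1,\beta_2$ in a box around $\beta_0$. Suppose that $g_0(x)=e^{\beta_0^Tx}$. Taking $\beta_2=\beta_0$ and $w\downarrow0$ shows that $\mathcal T$ contains all the functions $e^{(\beta_1-\beta_0)^Tx}$, up to additive constants. They span an infinite dimensional space, while $\mathcal T$ is locally compact. Hence $\mathcal T$ is not linear and the limit is not Gaussian.
\end{example}

\begin{example}[link selection]
In their data analysis, PVE choose among sixteen analytic links by maximizing the likelihood. Placing the parameter sets on disjoint translates turns these links into one analytic link. Proposition \ref{p:main} then gives the limit of the estimator after selection, provided that at least one candidate is correct.
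\end{example}

\subsection{Asymptotic normality for regular links}

\begin{corollary}\label{c:reg}
Under (A1) and (A2), if the link is regular, then
\begin{align*}
n^{1/2}(\w\gamma-\gamma_0)=I_0^{-1}n^{-1/2}\sum_{i=1}^n\int\{d_0(X_i)-P_ud_0\}\,dM_i(u)+o_{\PP}(1)\overset{d}{\longrightarrow}\mathcal N(0,I_0^{-1}).
\end{align*}
If $V(+\infty)<+\infty$, then
\begin{align*}
\sup_{y\ge0}\Big|n^{1/2}(\w\Lambda-\Lambda_0)(y)-W_n(y)+n^{1/2}(\w\gamma-\gamma_0)^T\int_0^yP_ud_0\,d\Lambda_0(u)\Big|=o_{\PP}(1).
\end{align*}
Otherwise, $n^{1/2}\sup_y|\w\Lambda(y)-\Lambda_0(y)|\to+\infty$ in probability.
\end{corollary}

These are the expansions of PVE, and their hypotheses imply ours. Indeed, their Proposition 2 gives consistency, so $B$ may be replaced by a ball around $\gamma_0$. In their notation, take for $L$ a multiple of $1+(M_2+c_2)/m_1+M_2c_1/m_1^2$. Then (H2)--(H6) give regularity and (A2), while (H1) gives (A1) and $V(+\infty)\le\theta_0/Q_0(\tau)<+\infty$. For the Cox link $\exp(\gamma^Tx)$ one can take $L=1+|x|$, so a finite and invertible $\var(X)$ suffices, whereas (H4) requires exponential moments.

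\subsection{Cure rate estimation}

Fix $x\in\mathcal S$, and let $b\to+\infty$ with $b/n\to0$. Compute the estimator $\w p_b(x)$ on every subsample of size $b$, and let $\w q_\alpha$ be the empirical $\alpha$-quantile of the values $b^{1/2}(\w p_b(x)-\w p(x))$.

\begin{corollary}\label{c:cure}
Under (A1)--(A3), if $V(+\infty)<+\infty$, then $n^{1/2}(\w p(x)-p_0(x))$ converges in distribution to $-p_0(x)g_0(x)\mathbb Z(+\infty,x)$. The interval
\begin{align*}
\big[\w p(x)-n^{-1/2}\w q_{1-\alpha/2},\ \w p(x)-n^{-1/2}\w q_{\alpha/2}\big]
\end{align*}
contains $p_0(x)$ with probability tending to $1-\alpha$.
\end{corollary}

The first claim is Proposition \ref{p:main} at $y=+\infty$. The limit has a positive density, because it contains an independent nondegenerate Gaussian term. Subsampling is consistent whenever the rate is known and the limit law is continuous \citep[Theorem 2.1]{pr}, which gives the second claim. The interval does not require knowing $\mathcal T$. Its coverage is asserted at each fixed $\gamma_0$, not uniformly.

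\section{Smoothness of the link and rates of convergence}\label{s4}

In this section $L=1$. We fix $\Lambda_0$ and the law of $(X,C)$, and let $\gamma_0$ vary. A link is of class $C^k$, $1\le k\le\infty$, if $\log g$ extends to $O\times\mathcal S$ as a $C^k$ function of $\gamma$, and each of its derivatives of order at most $k$, including order zero, is bounded there.
\begin{enumerate}
\item[(A4)] We have $\int d\Lambda_0(u)/P(C\ge u)<+\infty$. For some $u_0$ with $\Lambda_0(u_0)>0$, $P(C\ge u_0|X)$ is bounded away from $0$.
\end{enumerate}
Let $\|\cdot\|_2$ be the norm of $L_2(P_X)$, and put $\Delta_n=\|\sup_y|\w S(y|\cdot)-S_0(y|\cdot)|\,\|_2$. Note that $\|\w p-p_0\|_2\le\Delta_n$.

\begin{proposition}\label{p:up}
Under (A1) and (A4),
\begin{align*}
\lim_{K\to+\infty}\limsup_{n\to+\infty}\sup_{\gamma_0\in B}\PP_{\gamma_0}(n\Delta_n^2>K\lambda_n)=0
\end{align*}
in each of the following cases:
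\begin{enumerate}[(i)]
\item the link is $C^1$ and $\lambda_n=\log n$;
\item the link is $C^\infty$ and $\lambda_n$ is some $o(\log n)$ sequence, depending on the link;
\item the link is Gevrey and $\lambda_n=\log\log n$;
\item the link is quasianalytic, $B$ is semialgebraic and $\lambda_n=1$.
\end{enumerate}
\end{proposition}

The logarithmic factors cannot be improved, even with one parameter and complete follow-up.

\begin{proposition}\label{p:low}
Consider one of the following classes and sequences:
\begin{enumerate}[(i)]
\item $C^k$ with $k$ finite, and $\lambda_n=\log n$;
\item $C^\infty$, and any prescribed positive $\lambda_n=o(\log n)$;
\item a Gevrey class of order $s>1$, and $\lambda_n=\log\log n$;
\item a class $C\{A\}$ for which (\ref{e:qa}) fails, and a suitable $\lambda_n\to+\infty$.
\end{enumerate}
There are a link of this class on $B=[-1,1]$, a design satisfying (A1), (A4) and the threshold condition of PVE, and $c>0$, such that at $\gamma_0=0$
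\begin{align*}
\PP(n\|\w p-p_0\|_2^2\ge c\lambda_n)\longrightarrow1.
\end{align*}
Moreover, for all large $n$, every estimator $\tilde p$ satisfies $\sup_{\gamma_0\in B}\PP_{\gamma_0}(n\|\tilde p-p_0\|_2^2\ge c\lambda_n)\ge1/2$.
\end{proposition}

By parts (iv) of the two propositions, the NPMLE has the root-$n$ rate for all links of class $C\{A\}$ on semialgebraic sets, and all designs satisfying (A1) and (A4), if and only if (\ref{e:qa}) holds.

\appendix

\section*{Appendix}

Section \ref{appA} proves the results above from five statements, (B.1) to (B.5), which are established in Section \ref{appB}. Section \ref{appC} contains three technical lemmas. The letters $c,c'$ denote positive constants that may change from line to line.

\section{Proofs of the propositions}\label{appA}

\subsection{Proof of Proposition \ref{p:geo}}

\paragraph{Regular links.} Put $\bar d_\gamma=d_\gamma-d_\gamma(x_0)$. For $|e|=1$ and $t\ge0$ with $\gamma_0+te\in B$, we have
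\begin{align*}
f_{\gamma_0+te}=ta_{t,e},\qquad a_{t,e}=\int_0^1e^T\bar d_{\gamma_0+ste}\,ds.
\end{align*}
The map $(t,e)\mapsto a_{t,e}$ is Lipschitz from a compact subset of $\R^{q+1}$ to $\mathcal L$. No $a_{t,e}$ is a.s.\ constant, by identifiability if $t>0$ and by invertibility of $I_0$ if $t=0$. This gives (A3)(a), and also
\begin{align}\label{e:reg}
\|f_\gamma\|_L\ge c|\gamma-\gamma_0|,\qquad\|f_\gamma-(\gamma-\gamma_0)^T\bar d_0\|_L\le c'|\gamma-\gamma_0|^2.
\end{align}
Hence $\mathcal T=\{h^T\bar d_0:h\in\R^q\}$. As $I(h^T\bar d_0)=h^TI_0h$, (A3)(b) follows.

\paragraph{Quasianalytic links.} For $\gamma\in O$, let $k(\gamma)=E[f_\gamma^2(X)/L^2(X)]$. Since $A_jA_l\le A_{j+l}$, Leibniz's rule gives $|\partial^\alpha k|\le c(2\rho)^{|\alpha|}A_{|\alpha|}$. Apply Lemma \ref{l:res} to $k$ and to the polynomials describing $B$. Let $\pi$ be one of the resulting maps, and put $\Phi(v)=f_{\pi(v)}$ for $v\in[-1,1]^q$. Each $v$-derivative of $\Phi$ is continuous in $(v,x)$ and bounded by a multiple of $L$. We shall use that a continuous function vanishing $P_X$-a.s.\ vanishes on $\mathcal S$.

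If $k\circ\pi=0$, then $\Phi=0$. Otherwise, as $k\ge0$, we have $k\circ\pi(v)=v^{2\beta}e(v)$ for a multi-index $\beta$ and a continuous $e>0$. We claim that $\partial_l^j\Phi=0$ on $\{v_l=0\}$ for all $j<\beta_l$. Suppose that this holds for the orders below $j$. By Taylor's formula, as $v_l\to0$ with the other coordinates fixed, $j!\,\Phi(v)/v_l^j$ converges in $\mathcal L$ to $\partial_l^j\Phi|_{v_l=0}$. On the other hand $k\circ\pi(v)/v_l^{2j}\to0$. So the limit vanishes a.s., hence everywhere, and the claim follows by induction.

Taylor's formula with integral remainder, applied in each variable in turn, now gives
\begin{align*}
\Phi(v)=v^\beta a(v),\qquad a(v)=\frac1{\beta!}\int_{[0,1]^q}(\partial^\beta\Phi)(s_1v_1,\dots,s_qv_q)\,d\varpi(s).
\end{align*}
Here $\varpi$ is the product of the Beta$(1,\beta_l)$ laws, read as the point mass at $1$ when $\beta_l=0$. Thus $a$ is Lipschitz from the cube to $\mathcal L$, and each $a(v)$ is continuous on $\mathcal S$. The identity $E[a(v)(X)^2/L^2(X)]=e(v)$ holds where $v^\beta\ne0$, hence everywhere by continuity. So $a(v)$ is nonzero. As it vanishes at $x_0$, it is not a.s.\ constant.

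For $\sigma\in\{-1,0,1\}^q$, let $E_\sigma$ be the set of points of the cube with sign vector $\sigma$. Each polynomial describing $B$, composed with $\pi$, has constant sign on $E_\sigma$. So the preimage of $B$ in the cube is a union of sets $E_\sigma$, and it contains their closures. Keep the pairs $(\pi,\sigma)$ with $k\circ\pi\not\equiv0$, $\pi(E_\sigma)\subset B$ and $\sigma^\beta\ne0$, where $0^0=1$. Every nonzero $f_\gamma$, $\gamma\in B$, has the form
\begin{align}\label{e:polar}
f_{\pi(v)}=|v^\beta|\,\sigma^\beta a(v),\qquad v\in\overline E_\sigma,
\end{align}
for one of these pairs. Therefore (A3)(a) holds, with $\mathcal A$ the finite union of the sets $\sigma^\beta a(\overline E_\sigma)$. This construction involves only the link and $P_X$.

Let $h=\lim f_{\gamma_k}/t_k$ be a nonzero element of $\mathcal T$. Along a subsequence, (\ref{e:polar}) applies with one pair $(\pi,\sigma)$ and with points $v_k\to v$. Since $a(v)\ne0$, the ratio $|v_k^\beta|/t_k$ converges to some $r\in(0,+\infty)$. Hence $v^\beta=0$ and $h=r\sigma^\beta a(v)$. Join $v$ to a point of $E_\sigma$ by a segment $v(s)$, $0\le s\le1$. The continuous function $|v(s)^\beta|$ vanishes only at $s=0$. For small $t$ we can thus solve $|v(s_t)^\beta|=rt$, and $s_t\to0$ as $t\downarrow 0$. Then $f_{\pi(v(s_t))}/t\to h$. Finally, the elements of $\mathcal T$ are continuous and vanish at $x_0$, so two distinct ones cannot differ by an a.s.\ constant. This proves (A3)(b). \qed

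\subsection{Proof of Proposition \ref{p:f}}

Let $\mathcal K=\{0\}\cup\{ta:t>0,\,a\in\mathcal A\}$. The intersections of $\mathcal K$ with closed balls are compact, $\mathcal T\subset\mathcal K$, and
\begin{align}\label{e:coer}
I(h)\ge c\|h\|_L^2,\qquad h\in\mathcal K.
\end{align}
Define $\mathcal F_n(K)=\{sf_\gamma:s\in[0,1],\ \gamma\in B,\ \|sf_\gamma\|_L\le Kn^{-1/2}\}$. For all $a\in\mathcal L$ and $K>0$, we show in Section \ref{appB} that
\begin{align}
&U_n(a)=\sum_{i=1}^n\int\{a(X_i)-P_ua\}\,dM_i(u)+o_{\PP}(n^{1/2}),\tag{B.1}\label{B1}\\
&\sup_{f\in\mathcal F_n(K)}|D_n(f)-nI(f)/2|=o_{\PP}(1).\tag{B.2}\label{B2}
\end{align}
By (\ref{B1}), the central limit theorem and the tightness in Lemma \ref{l:exp}, $n^{-1/2}U_n$ converges weakly to $\G$ in $C(\mathcal A)$. By homogeneity, $\G$ extends continuously to $\mathcal K$, and $|\G(h)|/\|h\|_L$ is bounded there. In view of (\ref{e:coer}), $\mathbb M(h)=\G(h)-I(h)/2$ attains its maximum on $\mathcal T$. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, has a.s.\ at most one maximizer \citep[Lemma 2.6]{kp}. So $\xi$ is well defined.

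For the rate we use concavity as in \cite{hp}, but in $f$ instead of $\gamma$. Suppose that $\|\w f\|_L>Kn^{-1/2}$, and let $f=s\w f$, $0<s<1$, have norm $Kn^{-1/2}$. Then $f\in\mathcal F_n(K)$ and
\begin{align*}
0\le s\ell_n(\w f)\le\ell_n(f)\le K\sup_{a\in\mathcal A}\frac{|U_n(a)|}{n^{1/2}\|a\|_L}-cK^2/2+o_{\PP}(1).
\end{align*}
The supremum is bounded in probability. Hence $\w h=n^{1/2}\w f$ is tight in $\mathcal K$.

Let $(\xi',\G)$ be a subsequential weak limit of $(\w h,n^{-1/2}U_n)$. By compactness, the distance to $\mathcal T$ tends to $0$ uniformly over the functions $n^{1/2}f_\gamma$ of norm at most $K$. Hence $\xi'\in\mathcal T$ a.s. Given $h\in\mathcal T$, (A3)(b) provides $\gamma_n$ with $n^{1/2}f_{\gamma_n}\to h$. By (\ref{B2}), $(\ell_n(\w f),\ell_n(f_{\gamma_n}))$ converges along the subsequence to $(\mathbb M(\xi'),\mathbb M(h))$, so $\mathbb M(\xi')\ge\mathbb M(h)$ a.s. Using a countable dense set of $h$, we get $\xi'=\xi$. Thus
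\begin{align}\label{e:joint}
\big(n^{1/2}\w f,\ n^{-1/2}U_n,\ \ell_n(\w f)\big)\overset d\longrightarrow\big(\xi,\ \G,\ \mathbb M(\xi)\big).
\end{align}
Optimality along the ray through $\xi$ gives $\G(\xi)=I(\xi)$, that is, $2\mathbb M(\xi)=I(\xi)$.

It remains to find the support. Let $h\in\mathcal T$. The function $I(\cdot,h)$ lies in the Cameron--Martin space of $\G$, hence in the support of its law. So for each $\epsilon\in(0,1)$, with positive probability, $|\G(a)-I(a,h)|\le\epsilon\|a\|_L$ on $\mathcal K$. On this event, $\mathbb M(\xi)\ge\mathbb M(h)$ yields
\begin{align*}
I(\xi-h)\le2\epsilon(\|\xi\|_L+\|h\|_L).
\end{align*}
By (\ref{e:coer}), $\xi$ then lies in a compact subset of $\mathcal T$ not depending on $\epsilon$. On that set, the continuous function $I(\cdot-h)$ vanishes only at $h$. So $\xi$ is arbitrarily close to $h$ when $\epsilon$ is small. \qed

\subsection{Proof of Proposition \ref{p:main} and Corollary \ref{c:reg}}

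(i) When $V(y_*)<+\infty$, we show in Section \ref{appB} that
\begin{align}
&\sup_{y\le y_*}|n^{1/2}(\Lambda_n-\Lambda_0)(y)-W_n(y)|=o_{\PP}(1),\qquad n\int_0^{y_*}Z_n^{-2}\,d\bar N=O_{\PP}(1),\tag{B.3}\label{B3}\\
&\sup_{f\in\mathcal F_n(K)}\ \sup_{y\le y_*}\Big|\Lambda_{n,f}(y)-\Lambda_n(y)+\int_0^yP_uf\,d\Lambda_0(u)\Big|=o_{\PP}(n^{-1/2}).\tag{B.4}\label{B4}
\end{align}
By Cauchy--Schwarz,
\begin{align}\label{e:cs}
\int_0^{y_*}|P_ua|\,d\Lambda_0(u)\le\|a\|_L\{E[\delta L^2(X)]\,V(y_*)\}^{1/2}.
\end{align}
The martingale $W_n$ converges weakly to $W$ by Rebolledo's theorem. Indeed, its predictable variation tends to $V$ by the law of large numbers, and the Lindeberg term has mean $\int_0^{y_*}1_{\{1/Q_0>\epsilon n^{1/2}\}}dV\to0$. It is uncorrelated with the sum in (\ref{B1}), because $E[\{a(X)-P_ua\}g_0(X)R(u)]=0$. So $(n^{-1/2}U_n,W_n)$ converges to the independent pair $(\G,W)$. As $\xi$ is a function of $\G$, this convergence holds jointly with (\ref{e:joint}). The expansion now follows from (\ref{e:S}), (\ref{B3}), (\ref{B4}) and $\|\w f\|_L=O_{\PP}(n^{-1/2})$. The weak limit follows from (\ref{e:cs}) and the continuous mapping theorem.

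(ii) Suppose first that $\{u\le y_*:Q_0(u)=0\}$ has positive $\Lambda_0$-measure. Then $\w S(\cdot|x)$ is a.s.\ constant on a fixed interval where $S_0(\cdot|x)$ is not, and the error is bounded away from $0$. Otherwise, by monotone convergence, $V(y)$ takes arbitrarily large finite values for $y<y_*$. At such a point, (i) and the independence of $W$ and $\xi$ give
\begin{align*}
\limsup_n\PP\big(n^{1/2}|\w S(y|x)-S_0(y|x)|\le K\big)\le\frac K{p_0(x)g_0(x)V(y)^{1/2}},
\end{align*}
which is arbitrarily small.

(iii) If $\mathcal T$ is linear, it is finite dimensional, being locally compact. Then $\xi$ is linear in $\G$ and $\mathbb Z$ is Gaussian. Conversely, if $\mathbb Z$ is Gaussian, so is the process $\xi(x)=\{\mathbb Z(y_*,x)-\mathbb Z(y_*,x_0)\}/\Lambda_0(y_*)$. For independent copies $\xi',\xi''$, the process $(2\xi+2\xi'-\xi'')/3$ then has the same finite dimensional laws as $\xi$. The two laws in $\mathcal L$ agree, since on a separable subspace the norm is a countable supremum of weighted evaluations. As the support is $\mathcal T$, we get $(2h+2h'-h'')/3\in\mathcal T$ for all $h,h',h''\in\mathcal T$. A cone that contains $0$ and has this property is linear. \qed

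\medskip
For Corollary \ref{c:reg}, we have $\xi=\bar d_0^TI_0^{-1}\G(\bar d_0)$. Hence (\ref{e:joint}) gives
\begin{align*}
\|n^{1/2}\w f-\bar d_0^TI_0^{-1}n^{-1/2}U_n(\bar d_0)\|_L=o_{\PP}(1).
\end{align*}
With (\ref{e:reg}) and (\ref{B1}), this is the first expansion. The second follows from (\ref{e:S}), (\ref{B3}), (\ref{B4}) and $\mu_{\w\gamma}=1+d_0(x_0)^T(\w\gamma-\gamma_0)+O_{\PP}(n^{-1})$. The last claim follows from (ii) and
\begin{align*}
|\w S(y|x_0)-S_0(y|x_0)|\le g_0(x_0)\{\mu_{\w\gamma}|\w\Lambda(y)-\Lambda_0(y)|+\theta_0|\mu_{\w\gamma}-1|\}.
\end{align*}
\qed

\subsection{Proof of Proposition \ref{p:up}}\label{a:up}

All constants and $O_{\PP}$ terms in this proof are uniform in $\gamma_0$. Since $\log g$ is bounded, $H(u)=P(Y\ge u)\ge cP(C\ge u)$. Also, $Z_n(u)$ is comparable to a binomial variable with parameters $n$ and $H(u)$. By (A4),
\begin{align*}
&E\int Z_n^{-2}\,d\bar N=E\int1_{\{Z_n>0\}}Z_n^{-1}\,d\Lambda_0\le c\int\frac{d\Lambda_0}{nH}\le\frac{c'}n,\\
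&E\int1_{\{Z_n=0\}}\,d\Lambda_0=\int(1-H)^n\,d\Lambda_0\le\int\frac{d\Lambda_0}{nH}\le\frac{c'}n.
\end{align*}
The first quantity is the terminal variance of the martingale $\Lambda_n-\int_0^\cdot1_{\{Z_n>0\}}d\Lambda_0$. Doob's inequality gives $\sup|\Lambda_n-\Lambda_0|=O_{\PP}(n^{-1/2})$. For small $c$, the event $\Omega_n'=\{\Lambda_n(+\infty)\le2\theta_0,\ \bar N(u_0)\ge cn\}$ therefore has probability tending to one, uniformly. We work on this event.

Introduce the seminorm
\begin{align*}
|h|_n^2=\sum_{i\le n/2}R_{2i-1}(u_0)R_{2i}(u_0)\{h(X_{2i-1})-h(X_{2i})\}^2\le2\sum_{i=1}^nh(X_i)^2.
\end{align*}
It is a sum of independent terms, and $E|h|_n^2\ge cn\var(h(X))$ by (A4). Let $|h|$ be bounded by a fixed constant. For $s\in[0,1]$, the second derivative of $s\mapsto\log\w P_ue^{sh}$ is at least $c\w P_u(h-\w P_uh)^2$. For $u\le u_0$, this is at least $c'|h|_n^2/n$. Hence, for some $\kappa_1>0$,
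\begin{align}\label{e:curv}
D_n(h)\ge\kappa_1|h|_n^2.
\end{align}

Put $\bar f=\w f-\int\w f\,dP_X$ and $\Gamma_n=n\|\bar f\|_2^2+\sum_i\bar f(X_i)^2$. The formula for $\w S$ in (\ref{e:S}) remains valid with $\bar f$ in place of $\w f$. As $\bar f$ is bounded, Cauchy--Schwarz gives
\begin{align*}
\sup|\Lambda_{n,\bar f}-\Lambda_n|^2\le c\int\w P_u\bar f^2\,d\bar N\int Z_n^{-2}\,d\bar N\le c'\sum_i\bar f(X_i)^2\int Z_n^{-2}\,d\bar N.
\end{align*}
Thus $n\Delta_n^2\le(1+\Gamma_n)O_{\PP}(1)$, and it suffices to bound $\Gamma_n$.

For (iv), apply the construction in the proof of Proposition \ref{p:geo} to the link $g(\gamma,x)/g(\gamma',x)$ on $B\times B$, at a point of the diagonal. It gives one set $\mathcal A$ for which (A3)(a) holds at every $\gamma_0$. If $\w f\neq0$, write $\w f=ta$ with $a\in\mathcal A$. By (\ref{e:curv}),
\begin{align*}
0\le\ell_n(\w f)\le t\sup_{a\in\mathcal A}|U_n(a)|-\kappa_1t^2\inf_{a\in\mathcal A}|a|_n^2.
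\end{align*}
The supremum is $O_{\PP}(n^{1/2})$ by Lemma \ref{l:exp}. The infimum exceeds $cn$ with probability tending to one, by Chebyshev's inequality on a finite net of $\mathcal A$ for the supremum norm. So $t=O_{\PP}(n^{-1/2})$ and $\Gamma_n=O_{\PP}(1)$.

For (i)--(iii), suppose that $\log g$ is within $1/n$, on $B\times\mathcal S$, of a polynomial in $\gamma$ of degree at most $\nu_n\ge2$ whose coefficients are bounded measurable functions of $x$. We show in Section \ref{appB} that
\begin{align}
\Gamma_n=O_{\PP}(\log\nu_n).\tag{B.5}\label{B5}
\end{align}
To find $\nu_n$, multiply $\log g$ by a cutoff in $\gamma$ of the same class, equal to one on $B$, and rescale so that its support lies in $(-1,1)^q$. In the $C^1$ case, Bernstein polynomials give $\nu_n=O(n^2)$. In the other cases, substitute $\gamma_l=\cos t_l$ and truncate the cosine series. Integration by parts shows that, uniformly in $x$, the coefficient of index $j$ decays faster than any power of $|j|$ in the $C^\infty$ case, and is $O(\exp(-c|j|^{1/s}))$ in the Gevrey case. So $\nu_n=n^{o(1)}$ and $\nu_n=O((\log n)^s)$, respectively. \qed

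\subsection{Proof of Proposition \ref{p:low}}

Let $X$ have the Cantor distribution, and let $a_j(x)=\pm1$ according as the $j$-th ternary digit of $x$ is $2$ or $0$. The $a_j$ are continuous on $\mathcal S$, and the $a_j(X)$ are independent symmetric signs. Take $\Lambda_0(t)=\min(t,1)$ and $C=2$. For $j\ge2$, let $\varphi_j\ge0$ be a smooth function with maximum $1$ and support in $(1/(j+1),1/j)$. Let $\epsilon_j>0$ be nonincreasing, with
\begin{align}\label{e:eps}
\epsilon_j\le1/j,\qquad\epsilon_{j^2}\le\epsilon_j^2.
\end{align}
Define
\begin{align*}
\log g(\gamma,x)=\sum_{j\ge2}\epsilon_j\varphi_j(\gamma)a_j(x).
\end{align*}
The functions $\log g(\gamma,\cdot)$ are exactly the $ta_j$ with $0\le t\le\epsilon_j$. Put $m=m_n=\max\{j:\epsilon_j\ge n^{-1/4}\}$, so that $m\to+\infty$ and $m\le n^{1/4}$. We first prove both claims with $\log m$ in place of $\lambda_n$.

\paragraph{The NPMLE.} At $\gamma_0=0$, we have $U_n(a_j)=\sum_ia_j(X_i)r_i$, where the residuals $r_i=\delta_i-\Lambda_n(Y_i)$ are independent of the covariates. Since $\Lambda_n\to\Lambda_0$ uniformly in probability, $n^{-1}\sum r_i^2\to E[M(+\infty)^2]=1-e^{-1}$. So, with probability tending to one, $\max|r_i|\le2$ and $n/2\le\sum r_i^2\le n$. Given such residuals, the $U_n(a_j)$ are independent. By the Berry--Esseen theorem, each exceeds $(n\log m/2)^{1/2}$ with probability at least
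\begin{align*}
P\big(\mathcal N(0,1)>(\log m)^{1/2}\big)-cn^{-1/2}\ge m^{-3/4}
\end{align*}
for large $n$. Using Hoeffding's inequality as well, we have with probability tending to one
\begin{align*}
\max_{2\le j\le m}U_n(a_j)\ge(n\log m/2)^{1/2},\qquad\max_{2\le j<(m+1)^8}U_n(a_j)\le5(n\log m)^{1/2}.
\end{align*}
Hoeffding's lemma gives $D_n(ta_j)\le nt^2/2$. The value $t=(\log m/(2n))^{1/2}\le n^{-1/4}$ is allowed for every $j\le m$, and so $\ell_n(\w f)\ge(\log m)/4$.

For $j\ge(m+1)^8$, (\ref{e:eps}) gives $\epsilon_j\le\epsilon_{m+1}^8<n^{-2}$, whence $\ell_n(ta_j)\le2/n$ for $t\le\epsilon_j$. The fitted log-link is therefore $\w ta_j$ with $j<(m+1)^8$. From $\ell_n(\w f)\le\w tU_n(a_j)$, we obtain $\w t\ge(\log m/n)^{1/2}/20$. Now $\log(-\log\w p(X))$ takes two values at distance $2\w t$, each with $P_X$-probability $1/2$, while $p_0=e^{-1}$. Since $\log(-\log p)$ is Lipschitz near $p=e^{-1}$ and $\w t\le1$, it follows that $\|\w p-p_0\|_2\ge c\w t$.

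\paragraph{Arbitrary estimators.} Take $t=(\log m/(4n))^{1/2}$ and the $m-1$ log-links $ta_j$, $2\le j\le m$. Their cure probabilities are at mutual $L_2$ distance at least $ct$. For $f=ta_j$, the Kullback--Leibler divergence of one observation from the law at $\gamma_0=0$ is
\begin{align*}
E_f\int(fe^f-e^f+1)(X)R(u)\,d\Lambda_0(u)\le t^2.
\end{align*}
By Fano's inequality, any test between these hypotheses has maximal error probability at least $1-(nt^2+\log2)/\log(m-1)$. This exceeds $1/2$ for large $n$. Applying it to the hypothesis closest to $\tilde p$ proves the claim.

\paragraph{Smoothness.} The supports of the $\varphi_j$ are disjoint, so it suffices to control the derivatives of each term. In cases (i)--(iii), take $\varphi_j(\gamma)=\varphi(j(j+1)\gamma-j)$ for one bump function $\varphi$ supported in $(0,1)$. Then $|\varphi_j^{(l)}|\le(2j^2)^l\sup|\varphi^{(l)}|$.

In case (i), take $\epsilon_j=j^{-2k-1}$. The link is $C^k$ and $\log m\ge c\log n$.

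In case (ii), take $\epsilon_j=j^{-s_j}$, where $1\le s_j\uparrow+\infty$ so slowly that $s_n\max(\lambda_n,1)=o(\log n)$. The link is $C^\infty$. Also $m\ge\lfloor n^{1/(4s_n)}\rfloor$, so $\log m\ge\lambda_n$ eventually.

In case (iii), take $\varphi$ Gevrey of order $(1+s)/2$, and $\epsilon_j=\exp(-j^r)$ with $r=\max(1,4/(s-1))$. Since $\sup_jj^{2l}e^{-j^r}\le c^l(l!)^{2/r}$, the link is Gevrey of order $s$. Here $\log m\ge c\log\log n$.

In case (iv), we use \citet[Theorem 1.3.5]{hormander}: for summable $w_0\ge w_1\ge\dots>0$, there is a smooth probability density supported in $[0,\sum w_l]$ whose $l$-th derivative is bounded by $2^l/(w_0\cdots w_l)$. Take $w_0=\eta$ and $w_l=\min(\eta,A_{l-1}/A_l)$. As (\ref{e:qa}) fails, $\sum w_l\to0$ when $\eta\downarrow0$, and $w_l=A_{l-1}/A_l$ for all large $l$. After translation and normalization, we get functions $\varphi_j$ with $|\varphi_j^{(l)}|\le K_j2^lA_l$ for all $l$, for some $K_j\ge1$. Choose $\epsilon_j\le1/(jK_j)$ with $\epsilon_{j+1}\le\epsilon_j^2$. The link is of class $C\{A\}$, and $\lambda_n=\log m_n\to+\infty$.

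All four choices satisfy (\ref{e:eps}). \qed

\section{Proof of the auxiliary statements (B.1) to (B.5)}\label{appB}

The risk sets are not bounded below, and $g_0(X)$ may have no moment. We therefore separate the two ends of the time axis from its interior. Since $\bar N$ has compensator $\int Z_n\,d\Lambda_0$, every measurable $\phi\ge0$ and every Borel set $J$ satisfy
\begin{align}\label{e:comp}
E\int_J\w P_u\phi\,d\bar N(u)=n\int_JE[\phi(X)g_0(X)R(u)]\,d\Lambda_0(u).
\end{align}
Let $\kappa_0=\max_B1/\mu_\gamma\ge1$, and define
\begin{align*}
G=e\,g_0+\kappa_0\min(1,\bar g),\qquad\Xi_n(u)=\w P_u(GL^2/g_0),\qquad\eta(J)=\int_{J^c}E[(GL^2)(X)R(u)]\,d\Lambda_0(u).
\end{align*}
By (A2), $\eta(\emptyset)\le eE[\delta L^2(X)]+\kappa_0\theta_0E[L^2(X)\min(1,\bar g(X))]<+\infty$. By (\ref{e:comp}), $n^{-1}\int_{J^c}\Xi_n\,d\bar N$ has mean $\eta(J)$.

Call a compact interval $J=[u_1,u_2]$ \textit{inner} if $\Lambda_0(u_1)>0$ and $Q_0(u_2)>0$. Inner intervals exhaust $\{Q_0>0\}$ up to a $\Lambda_0$-null set, so $\eta(J)$ can be made arbitrarily small. For an inner $J$, we have $E[(GL^2)(X)R(u_1)]\le\eta(\emptyset)/\Lambda_0(u_1)<+\infty$. The Glivenko--Cantelli theorem then gives, uniformly in $u\in J$ and in $a$ in a compact subset of $\mathcal L$,
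\begin{align}\label{e:gc}
Z_n(u)/n\to Q_0(u),\qquad\w P_ua\to P_ua,\qquad\w P_ua^2\to P_ua^2
\end{align}
in probability.

Fix $K$. Let $\Omega_n$ be the event that $L(X_i)\le n^{1/2}/K$ for every $i$ with $\bar g(X_i)\ge1$. By (A2),
\begin{align*}
\PP(\Omega_n^c)\le K^2E\big[L^2(X)1_{\{\bar g(X)\ge1,\ L(X)>n^{1/2}/K\}}\big]\to0.
\end{align*}
On $\Omega_n$, for all $f\in\mathcal F_n(K)$ and $s\in[0,1]$, we have $g_0e^{sf}\le G$ at every $X_i$. Indeed, $|f(X_i)|\le1$ if $\bar g(X_i)\ge1$, and $g_0e^{sf}\le\kappa_0\bar g$ always holds. Taylor's formula then yields, on $\Omega_n$,
\begin{align}
&\w P_uf^2\le K^2\Xi_n(u)/n,\qquad0\le\w P_u(e^f-1-f)\le K^2\Xi_n(u)/n,\label{e:env}\\
&g_0|e^f-1-f-f^2/2|\le Gf^2\min(1,|f|)\quad\text{at every }X_i.\label{e:env2}
\end{align}
For $u$ in an inner interval, (\ref{e:env2}) shows that
\begin{align*}
n|\w P_u(e^f-1-f-f^2/2)|\le\frac{K^2}{Z_n(u_2)}\sum_i(GL^2)(X_i)\min\{1,KL(X_i)n^{-1/2}\}R_i(u_1).
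\end{align*}
The sum has mean $o(n)$ by dominated convergence. So, uniformly in $u\in J$ and $f\in\mathcal F_n(K)$,
\begin{align}\label{e:inner}
\w P_ue^f=1+\w P_uf+\w P_uf^2/2+o_{\PP}(n^{-1}),\qquad\w P_uf^2=O_{\PP}(n^{-1}).
\end{align}

\paragraph{Proof of (\ref{B1}):} The difference between $U_n(a)$ and the sum is the terminal value of the martingale $\int_0^\cdot(P_ua-\w P_ua)\,d\bar M$. Its predictable variation, divided by $n$, is $\int(P_ua-\w P_ua)^2(Z_n/n)\,d\Lambda_0$. The part over an inner $J$ tends to $0$ by (\ref{e:gc}). By Jensen's inequality, the part over $J^c$ has mean at most $4\|a\|_L^2\eta(J)$. Lenglart's inequality concludes the proof. \qed

\paragraph{Proof of (\ref{B2}):} We have $0\le\log\w P_ue^f-\w P_uf\le\w P_u(e^f-1-f)$. By (\ref{e:env}), on $\Omega_n$ the contribution of $J^c$ to $D_n(f)$ is at most $K^2n^{-1}\int_{J^c}\Xi_n\,d\bar N$. This bound does not depend on $f$ and has mean $K^2\eta(J)$. The contribution of $J^c$ to $nI(f)$ is also at most $K^2\eta(J)$.

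The function $h=n^{1/2}f$ ranges over a fixed compact subset of $\mathcal K$. By (\ref{e:gc}) and (\ref{e:inner}), the contribution of $J$ to $D_n(f)$ equals
\begin{align*}
n^{-1}\int_J\{P_uh^2-(P_uh)^2\}\,d\bar N(u)+o_{\PP}(1),
\end{align*}
multiplied by $1/2$. The integrand is bounded and Lipschitz in $h$, uniformly on $J$. So the law of large numbers applies uniformly in $h$, and the display converges to the contribution of $J$ to $I(h)$. Let $\eta(J)\to0$. \qed

\paragraph{Proof of (\ref{B3}):} All times in this proof are restricted to $[0,y_*]$. Put $\w Q=Z_n/n$ and $\omega_n=\int1_{\{Q_0<n^{-1/4}\}}dV$. Since $V(y_*)$ is finite, $\omega_n\to0$. Choose $b_n\to+\infty$ with $b_n\le n^{1/4}$ and $b_n^2\omega_n\to0$, and let $E_n=\{u:Q_0(u)<b_nn^{-1/2}\}$. Then
\begin{align*}
n^{1/2}\Lambda_0(E_n)\le b_n\omega_n\to0,\qquad E[\bar N(E_n)]=n\int_{E_n}Q_0^2\,dV\le b_n^2\omega_n\to0.
\end{align*}
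The part of $W_n$ coming from $E_n$ is a martingale with variance at most $\omega_n$. So $E_n$ can be discarded in both assertions.

Take $u_1$ with $\Lambda_0(u_1)>0$ and $Q_0(u_1)>0$. The class $\{g_0(X)R(u):u\ge u_1\}$ is VC. Its envelope is square integrable, since $E[g_0^2(X)R(u_1)]\le\sup_zz^2e^{-z\Lambda_0(u_1)}$. Hence $\sup_{u\ge u_1}|\w Q-Q_0|=O_{\PP}(n^{-1/2})$, and $\w Q/Q_0\to1$ uniformly on $[u_1,y_*]\setminus E_n$, in probability. In particular, $\w Q>0$ outside $E_n$ with probability tending to one. The remaining part of $n^{1/2}(\Lambda_n-\Lambda_0)-W_n$ then equals the local martingale
\begin{align*}
n^{-1/2}\int_0^\cdot1_{\{u\notin E_n,\ \w Q>0\}}(1/\w Q-1/Q_0)\,d\bar M.
\end{align*}
Its predictable variation over $[u_1,y_*]$ is $o_{\PP}(1)V(y_*)$. Over $[0,u_1]$ it is at most
\begin{align*}
\Lambda_0(u_1)/\w Q(u_1)+\int_0^{u_1}\w QQ_0^{-2}\,d\Lambda_0.
\end{align*}
The first term tends to $\Lambda_0(u_1)/Q_0(u_1)$ and the second has mean $V(u_1)$. Both are arbitrarily small for a suitable $u_1$, so Lenglart's inequality gives the first assertion. The same bounds show that the compensator $\int_{E_n^c}1_{\{\w Q>0\}}\w Q^{-1}d\Lambda_0$ of $n\int_{E_n^c}Z_n^{-2}d\bar N$ is $O_{\PP}(1)$. This gives the second assertion. \qed

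\paragraph{Proof of (\ref{B4}):} We have $\Lambda_{n,f}-\Lambda_n=\int_0^\cdot(1/\w P_ue^f-1)\,d\Lambda_n$. Let $\zeta_n=n^{-1}\int\Xi_n\,d\bar N$, which is $O_{\PP}(1)$. At every jump $u$ of $\bar N$, $\Xi_n(u)/n\le\zeta_n$. On $\Omega_n$, Jensen's inequality and (\ref{e:env}) give at these points
\begin{align*}
\w P_ue^f\ge\exp(-K\zeta_n^{1/2}),\qquad|\w P_ue^f-1|\le(K+K^2\zeta_n^{1/2})\{\Xi_n(u)/n\}^{1/2}.
\end{align*}
Put $\zeta_n'=(K+K^2\zeta_n^{1/2})\exp(K\zeta_n^{1/2})$. By Cauchy--Schwarz,
\begin{align*}
n^{1/2}\int_{[0,y_*]\setminus J}|1/\w P_ue^f-1|\,d\Lambda_n\le\zeta_n'\Big(n\int_0^{y_*}Z_n^{-2}\,d\bar N\Big)^{1/2}\Big(n^{-1}\int_{J^c}\Xi_n\,d\bar N\Big)^{1/2}.
\end{align*}
The first two factors are $O_{\PP}(1)$, by (\ref{B3}), and depend on neither $f$ nor $J$. The square of the third has mean $\eta(J)$. Similarly, $n^{1/2}\int_{[0,y_*]\setminus J}|P_uf|\,d\Lambda_0\le K\{\eta(J)V(y_*)\}^{1/2}$.

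On an inner $J$, (\ref{e:gc}) and (\ref{e:inner}) give $1/\w P_ue^f-1=-P_uf+o_{\PP}(n^{-1/2})$ uniformly. Moreover,
\begin{align*}
\sup_y\Big|\int_{J\cap[0,y]}P_uh\,d(\Lambda_n-\Lambda_0)(u)\Big|=o_{\PP}(1).
\end{align*}
For fixed $h$, this follows by replacing $Z_n$ with $nQ_0$ and applying the Glivenko--Cantelli theorem. It is uniform over compact sets of $h$, because $|P_uh|\le c\|h\|_L$ on $J$. Take $h=n^{1/2}f$ and let $\eta(J)\to0$. \qed

\paragraph{Proof of (\ref{B5}):} We use the notation of Section \ref{a:up} and write $\nu=\nu_n$. Let $\psi_\gamma$ be the approximating polynomial minus $\log g_0$, centered under $P_X$. The $\psi_\gamma$, $\gamma\in B$, are uniformly bounded, and $\sup|\psi_{\w\gamma}-\bar f|\le2/n$. As $\ell_n$ is $2n$-Lipschitz for the supremum norm, $\ell_n(\psi_{\w\gamma})\ge-4$.

The $\psi_\gamma$ span a space of dimension at most $m=(\nu+1)^q$. Almost surely, all its $P_X$-null elements vanish at every $X_i$, so we may view it as a subspace of $L_2(P_X)$. Let $(e_l)$ be an orthonormal basis, and let $K\ge2$. Both $\sum_lU_n(e_l)^2$ and $\sum_{l,i}e_l(X_i)^2$ have mean at most $nm$. So, with probability at least $1-2/K$, every $h$ in this space satisfies
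\begin{align}\label{e:crude}
U_n(h)^2\le Knm\|h\|_2^2,\qquad\sum_ih(X_i)^2\le Knm\|h\|_2^2.
\end{align}

Let $r_j=2^j(K\log\nu/n)^{1/2}$ for $j\ge0$. For $r=r_j$, Lemma \ref{l:net} shows that $\{\psi_\gamma:\gamma\in B,\ \|\psi_\gamma\|_2\le2r\}$ contains an $r/(Km)$-net with at most $(K\nu)^{c'}$ points. For a point $h$ of the net and a small constant $\kappa_2>0$, consider the properties
\begin{align}\label{e:good}
\sum_ih(X_i)^2\le8nr^2,\qquad|h|_n^2\ge4\kappa_2nr^2\ \text{ if }\|h\|_2\ge r/2,\qquad U_n(h)\le\kappa_1\kappa_2nr^2/2.
\end{align}
Each of the first two fails with probability at most $e^{-cnr^2}$, by Bernstein's inequality. On $\Omega_n'$, the first implies $\Sigma_n(h)\le c'nr^2$ in Lemma \ref{l:exp}, which bounds the additional failure probability of the third by $2e^{-cnr^2}$. Thus (\ref{e:good}) holds on $\Omega_n'$ for all the nets, except with probability at most
\begin{align*}
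4(K\nu)^{c'}\sum_{j\ge0}\exp(-c4^jK\log\nu).
\end{align*}
This tends to $0$ as $K\to+\infty$, uniformly in $\nu\ge2$.

Assume (\ref{e:crude}) and (\ref{e:good}). Let $r=r_j<\|\psi_\gamma\|_2\le2r$, and let $h$ be a nearest point of the net. Then $\|h\|_2\ge r/2$, and (\ref{e:crude}) gives $|U_n(\psi_\gamma-h)|\le n^{1/2}r$ and $|\psi_\gamma-h|_n^2\le2nr^2/K$. For large $K$, we get $|\psi_\gamma|_n^2\ge\kappa_2nr^2$. By (\ref{e:curv}),
\begin{align*}
\ell_n(\psi_\gamma)\le n^{1/2}r-\kappa_1\kappa_2nr^2/2<-4,
\end{align*}
because $nr^2\ge K\log2$. Hence $\|\psi_{\w\gamma}\|_2\le r_0$. The net for $r_0$, with (\ref{e:crude}) and (\ref{e:good}), also gives $\sum_i\psi_{\w\gamma}(X_i)^2\le17nr_0^2$. Therefore $\Gamma_n\le cK\log\nu$. \qed

\section{Technical lemmas}\label{appC}

The first lemma adapts the self-normalization argument of \cite{bt} to the partial likelihood score.

\begin{lemma}\label{l:exp}
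For a measurable function $a$, let
\begin{align*}
\Sigma_n(a)=\sum_{i=1}^na(X_i)^2\{2\delta_i+2g_0(X_i)\Lambda_n(Y_i)+g_0(X_i)\Lambda_0(Y_i)\}.
\end{align*}
Then $\PP(|U_n(a)|>t,\ \Sigma_n(a)\le s)\le2\exp(-t^2/(2s))$ for all $s,t>0$. Under (A2) and (A3)(a), $n^{-1/2}U_n$ is tight in $C(\mathcal A)$, with bounds that depend only on $\mathcal A$ and on an upper bound for $E[\delta L^2(X)]$.
\end{lemma}

\begin{proof}
Put $z_i(u)=a(X_i)-\w P_ua$ and $\chi_i=\lambda z_i-\lambda^2z_i^2/2$, for $\lambda\in\R$. The process
\begin{align*}
\exp\Big\{\sum_i\int_0^\cdot\chi_i\,dN_i-\sum_i\int_0^\cdot(e^{\chi_i}-1)g_0(X_i)R_i\,d\Lambda_0\Big\}
\end{align*}
is a nonnegative local martingale. We have $e^{z-z^2/2}\le1+z+z^2/2$ on $\R$ and $\sum_iz_ig_0(X_i)R_i=0$. Also $z_i^2\le2a(X_i)^2+2\w P_ua^2$ and $\sum_iz_i^2g_0(X_i)R_i\le\sum_ia(X_i)^2g_0(X_i)R_i$. So the terminal value is at least $\exp\{\lambda U_n(a)-\lambda^2\Sigma_n(a)/2\}$, whose mean is therefore at most one. Markov's inequality with $\lambda=\pm t/s$ gives the tail bound.

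Next, $\Sigma_n(a)\le\|a\|_L^2\Sigma_n(L)$, and $E\Sigma_n(L)=5nE[\delta L^2(X)]$ by (\ref{e:comp}). The process $n^{-1/2}U_n1_{\{\Sigma_n(L)\le nK\}}$ thus has sub-Gaussian increments for the norm $K^{1/2}\|\cdot\|_L$. It equals $n^{-1/2}U_n$ with probability at least $1-5E[\delta L^2(X)]/K$. The entropy integral of $\mathcal A$ is finite, so Dudley's bound \citep[Corollary 2.2.8]{vw} gives tightness.
\end{proof}

\begin{lemma}\label{l:res}
Assume (\ref{e:qa}). Let $k_1,\dots,k_m$ be smooth on an open set $O\subset\R^q$, with bounds $|\partial^\alpha k_j|\le c^{|\alpha|+1}A_{|\alpha|}$ on each compact subset. Let $B\subset O$ be compact. There are finitely many smooth maps $\pi$, from a neighbourhood of $[-1,1]^q$ to $O$, such that the images of the cube cover $B$, and each $k_j\circ\pi$ is either identically zero or a monomial times a nowhere vanishing smooth function.
\end{lemma}

\begin{proof}
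We may assume that $O$ is connected and discard the functions that vanish identically. By \citet[Section 4]{bm}, the $k_j$ belong to a quasianalytic class satisfying the axioms of that paper, which include division by a coordinate. Their Theorem 5.9 states that a finite composite of blowings-up over a neighbourhood of $B$ transforms $\prod_jk_j$, in local coordinates around each point, into a monomial times a unit. Each factor then has the same form. Indeed, if the product vanishes on a coordinate hyperplane, quasianalyticity forces one factor to vanish on it, and we divide by that coordinate and repeat. The composite is proper and onto, so finitely many coordinate cubes cover the preimage of $B$.
\end{proof}

Covering bounds of the following kind are given by \cite{zk}. We include a short proof of the version used above.

\begin{lemma}\label{l:net}
Let $\psi:\R^q\to\R^m$ be polynomial of degree at most $\nu\ge1$, and let $r>0$ and $\epsilon\in(0,1]$. The set $\{\psi(\gamma):\gamma\in B,\ |\psi(\gamma)|\le2r\}$ contains an $\epsilon r$-net with at most $c_q(\nu m^2/\epsilon)^q$ points, where $c_q$ depends only on $q$.
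\end{lemma}

\begin{proof}
Divide $[-2r,2r]^m$ by a grid of mesh $\epsilon r/m$. The cell containing $\psi(\gamma)$ is determined by the signs of $N\le6m^2/\epsilon$ polynomials in $\gamma$ of degree at most $\nu$. Such polynomials realize at most $c_q(N\nu)^q$ sign vectors in $\{-1,0,1\}^N$ \citep{pollackroy}. Choose one point in each occupied cell.
\end{proof}

\end{document}
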